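# Oracle Inference for Quantile Regression: The Exact Signal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a sparse regression model, one would like confidence intervals that are as short as if the active covariates were known. Existing guarantees of this kind go through consistent variable selection, and so require every active coefficient to exceed a multiple of $(\log p)^{1/2}$ standard errors. We determine the signal strength that the intervals themselves require. For heterogeneous quantile regression with at most $s$ active covariates, an unknown well-conditioned design and $s\log(p\vee n)\le n^{1/16}$, the threshold is $(\kappa^*\log s)^{1/2}$ standard errors. It does not involve $p$, and for bounded $s$ any diverging number of standard errors suffices. The universal constant $\kappa^*$ solves an extremal problem for entire functions and lies between $3/8$ and $4/\pi^2$. Above the threshold, a sandwich-adjusted pseudo-posterior gives uniformly valid intervals of oracle length, even when consistent selection is impossible. Below the threshold, no procedure does.

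*Key words and phrases:* Beta-min condition, Entire function, Minimax lower bound, Oracle property, Super-efficiency, Working likelihood.

## 1. Introduction

A main attraction of sparse modeling is the oracle property of Fan and Li (2001): the active coefficients can be estimated as precisely as if the inactive covariates had been removed in advance. Li and He (2024) developed a pseudo-Bayesian version of this property for quantile regression. They combined the asymmetric Laplace working likelihood with a shrinkage prior and adjusted the posterior variance. In fixed dimension, their intervals have oracle length for the active coefficients and length $o(n^{-1/2})$ for the others. They argued that such inference should not hinge on a selected model.

The available theory, however, covers only signals strong enough for selection to succeed. Let $p$ be the number of covariates and $s$ the number of active ones. In increasing dimension, Li and He (2024) require $s^4p^2\log^2n=o(n)$ and active coefficients of larger order than $s^{1/2}p\log^{3/2}p/n^{1/2}$. For penalized quantile regression, the required orders are $\max\{s,(\log p)^{1/2}\}/n^{1/2}$ in Wang et al. (2012), $(s\log p/n)^{1/2}$ in Fan et al. (2014), and $(\log p/n)^{1/2}$ in Tan et al. (2022). The last order is necessary for selection; see Butucea et al. (2018) for the Gaussian sequence model. Oracle limits for posteriors in linear regression rest on similar conditions (Castillo et al., 2015). Debiased intervals (Zhang and Zhang, 2014; Belloni et al., 2019) need no signal condition, but in general they do not have oracle length. Some condition is unavoidable for that purpose (Leeb and Pötscher, 2005).

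The present paper identifies this condition. Suppose every active coefficient is at least $t$ standard errors away from zero. Under the growth condition in the abstract, which allows $p$ to be exponential in a power of $n$, we obtain the following results.

1. If $t\to\infty$ and $t^2\ge\kappa\log s$ for some $\kappa>\kappa^*$, a pseudo-posterior gives uniformly valid intervals of oracle length. No sparsity is imposed on the Hessian matrix or its inverse.
2. If $t$ is bounded, or $t^2\le\kappa\log s$ for some $\kappa<\kappa^*$, no such intervals exist.
3. The constant satisfies $0.375<\kappa^*<0.406$. In comparison, consistent selection requires $t^2\ge\{2-o(1)\}\log p$.
4. Below the selection threshold, an estimator with the oracle limit must have a squared error of at least $p^c/n$ for some $c>0$. A prior that is optimal for estimating the whole coefficient vector therefore cannot reach the threshold.

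Two earlier works come closest. Van de Geer (2019) observed that the oracle variance is a Cramér–Rao bound once $t\to\infty$ and the sparsity is known, and that a consistent selector would attain it. She also showed that approximate orthogonalization can reduce the variance of the debiased Lasso. Ndaoud (2019) showed that oracle $\ell_2$ risk in the sequence model does not need exact recovery, although its threshold is still about $\{2\log(p/s)\}^{1/2}$. To our knowledge, neither the order $(\log s)^{1/2}$ nor its constant has been obtained before.

Section 2 sets up the problem, and Section 3 states the threshold. Section 4 constructs the posterior, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. Problem setup

### 2.1 Model and notation

Let $\mathbb D_n=\{(x_i,y_i)\}_{i=1}^n$ be a random sample from a law $\mathrm{pr}^*$ of $(X,Y)\in\mathbb R^p\times\mathbb R$. For a fixed $\tau\in(0,1)$, suppose
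$$Y=X^T\beta^0+\epsilon,\qquad \mathrm{pr}^*(\epsilon\le0\mid X)=\tau. \tag{2.1}$$
An intercept, if present, is treated like any other coefficient. Let $\mathcal S=\{k:\beta^0_k\ne0\}$, $\phi_\tau(v)=\tau-1(v\le0)$ and $\rho_\tau(v)=v\phi_\tau(v)$. Define $D=\mathrm E^*(XX^T)$ and $G=\mathrm E^*\{XX^Tf_{\epsilon|X}(0)\}$.

For an index set $J$, $G_J$ is the principal submatrix of $G$. Such matrices and their inverses are padded with zeros when needed. The usual sandwich variance on $J$ is
$$V_J=\tau(1-\tau)G_J^{-1}D_JG_J^{-1}.$$
Thus $V_{\mathcal S}(j,j)$ is the oracle variance, and it is zero for $j\notin\mathcal S$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $e_k$ for the $k$th unit vector. The symbol $\xi$ denotes a standard normal variable, $\varphi$ its density, and $z_{\alpha/2}$ its upper $\alpha/2$ quantile. The relations $a_n\lesssim b_n$ and $a_n\ll b_n$ mean $a_n=O(b_n)$ and $a_n=o(b_n)$.

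### 2.2 Oracle intervals

Fix a constant $A_0$, sufficiently large depending on $\tau$.

**Assumption 1** (Covariates). For all $\|v\|=1$ and $x>0$, $\mathrm{pr}^*(|v^TX|\ge A_0x)\le2e^{-x^2}$. The smallest eigenvalue of $D$ is at least $1/A_0$.

**Assumption 2** (Conditional densities). For every $x$, the density $f_{\epsilon|X=x}$ is bounded by $A_0$, is $A_0$-Lipschitz, and satisfies $f_{\epsilon|X=x}(0)\ge1/A_0$.

**Assumption 3** (Sparsity and separation). We have $|\mathcal S|\le s$, and $n^{1/2}|\beta^0_k|\ge t\sigma_k$ for all $k\in\mathcal S$, where $\sigma_k^2=\max_{J\ni k}V_J(k,k)$.

Assumptions 1 and 2 keep $\sigma_k$ and the eigenvalues of $D$ and $G$ away from zero and infinity. The unit $\sigma_k/n^{1/2}$ is the largest standard error of the $k$th coefficient over submodels. It equals the full-model standard error when $f_{\epsilon|X}(0)$ is constant.

Let $\mathcal P_n(s,t)$ be the set of laws satisfying (2.1) and Assumptions 1–3. The quantities $p$, $s\le p$ and $t$ may depend on $n$. Throughout the paper, we suppose
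$$s\log(p\vee n)\le n^{1/16}. \tag{2.2}$$

**Definition 1.** Fix $\alpha\in(0,1)$. Intervals $I_1,\dots,I_p$ computed from $\mathbb D_n$ are *oracle intervals* over $\mathcal P_n(s,t)$ if, uniformly over this class and over $j$,
$$\mathrm{pr}^*(\beta_j^0\in I_j)\ge1-\alpha-o(1),\qquad n^{1/2}|I_j|=2z_{\alpha/2}\{V_{\mathcal S}(j,j)\}^{1/2}+o_{\mathrm{pr}^*}(1).$$

## 3. The signal threshold

For $b>0$ and $z\in\mathbb C$, let $d_b(z)$ be the distance from $z$ to the set $\{0\}\cup\{x\in\mathbb R:|x|\ge b\}$. Call a pair $(b,F)$ *admissible* if $F$ is an even entire function, real on the real line, with
$$F(0)=1,\qquad |F(z)|\le e^{d_b(z)^2/2}\quad(z\in\mathbb C),\qquad \Lambda(b,F):=-\log\sup_{x\in\mathbb R,\,|x|\ge b}|F(x)|>0.$$
Define
$$\kappa^*=\inf\left\{\frac{b^2}{2\Lambda(b,F)}:\ (b,F)\text{ admissible}\right\}. \tag{3.3}$$

**Theorem 1.** *Suppose (2.2) holds and $s\ge2$.*

1. *Attainability: if $t\to\infty$ and $t^2\ge\kappa\log s$ for a constant $\kappa>\kappa^*$, then oracle intervals over $\mathcal P_n(s,t)$ exist.*
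2. *Impossibility: if $t$ is bounded, or $t^2\le\kappa\log s$ for a constant $\kappa<\kappa^*$, then they do not exist.*

**Proposition 1.** *The constant satisfies $3/8<\kappa^*\le4/\pi^2$.*

We briefly explain why $p$ is absent. For $j\in\mathcal S$, let $u=G_{\mathcal S}^{-1}e_j$ and $r=Gu-e_j$. A Newton step along $u$ from a preliminary value $\bar\beta$ has, to first order, the oracle error minus $r^T(\bar\beta-\beta^0)$. Both $u$ and $r$ have bounded Euclidean norm. When we estimate $u$, misclassifying the $k$th covariate therefore matters only with weight $u_k^2+r_k^2$. Each covariate needs a vanishing error probability, but no union bound over the $p$ covariates is required.

The dependence on $s$ comes from bias. Errors on the inactive coordinates cancel by symmetry. Biases on the active coordinates, where the estimated $r$ is small but nonzero, can accumulate by a factor of almost $s^{1/2}$. We thus need a scalar rule that is super-efficient at zero and has bias at most $s^{-1/2}$ at all signals beyond $t$. Problem (3.3) determines when such a rule exists.

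## 4. Posterior inference above the threshold

### 4.1 A nearly unbiased rule

The scalar rule has the form $w\mapsto w-\psi_t(w)$, with $\psi_t$ as follows.

**Lemma 1.** *For every $\kappa>\kappa^*$, there are $\varepsilon>0$ and smooth odd functions $\psi_t$ such that, as $t\to\infty$,*
$$\mathrm E\{\psi_t(\xi)-\xi\}^2\to0,\qquad \sup_{|\mu|\ge(1-\varepsilon)t}\mathrm E\,\psi_t(\mu+\xi)^2\to0,$$
*and, for all large $t$,*
$$\sup_{|\mu|\ge(1-\varepsilon)t}|\mathrm E\,\psi_t(\mu+\xi)|\le e^{-t^2/(2\kappa)},\qquad \sup_w|\psi_t'(w)|\le e^{t^2/7}.$$

*Remark 1.* If $\psi$ is odd and nonnegative on $(0,\infty)$, then for $\mu>0$,
$$\mathrm E\,\psi(\mu+\xi)=e^{-\mu^2/2}\,\mathrm E\{\psi(\xi)\sinh(\mu\xi)\}\ge\mu e^{-\mu^2/2}\,\mathrm E\{\xi\psi(\xi)\}.$$
Hence a rule that only shrinks, such as hard thresholding or SCAD, cannot satisfy Lemma 1 with $\kappa<1$. A rule that reaches $\kappa^*$ must move some observations away from zero.

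### 4.2 The prior

Choose $\kappa>\kappa^*$ and a tuning parameter $t$. Put
$$N=n^{1/16},\qquad\gamma=N^{-9/8},\qquad L=\log(p\vee n).$$
Set aside three pilot samples, each of size $n_0=\lfloor n/t\rfloor$. The remaining $n_1$ observations form the main sample. Let $U_0(\beta)$ and $U(\beta)$ be the averages of $x_i\phi_\tau(y_i-x_i^T\beta)$ over the third pilot and the main sample, respectively.

*Initial estimates.* On the first pilot, compute the $\ell_1$-penalized estimator (Belloni and Chernozhukov, 2011)
$$\hat\beta\in\arg\min_\beta\Big\{n_0^{-1}\sum_i\rho_\tau(y_i-x_i^T\beta)+Ln^{-1/2}\|\beta\|_1\Big\}.$$
On the second pilot, compute $\hat D=n_0^{-1}\sum_ix_ix_i^T$ and the estimator of Powell (1991),
$$\hat G=\frac{n^{1/3}}{2n_0}\sum_i1\big(|y_i-x_i^T\hat\beta|\le n^{-1/3}\big)x_ix_i^T.$$

*A forward routine.* For index sets $K\subset\mathcal C$, let $E_K$ be the matrix with columns $e_k$, $k\in K$. Start from $J=K$. While some $l\in\mathcal C\setminus J$ has $\|e_l^T\hat G\hat G_J^{-1}E_K\|>\gamma$, add the smallest such $l$ to $J$. Return $M(K,\mathcal C)=\hat G_J^{-1}E_K$. We write $M(K)$ when $\mathcal C=\{1,\dots,p\}$.

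*The direction.* Screen the covariates liberally, by taking
$$\hat{\mathcal C}=\big\{k:\ |\hat\beta_k+M(\{k\})^TU_0(\hat\beta)|>t^{3/4}n^{-1/2}\big\}.$$
This set may miss active covariates, and it may contain more than $n$ inactive ones. Now fix the target $j$. If $j\notin\hat{\mathcal C}$, the prior is a point mass at zero. Otherwise, let $\hat u=M(\{j\},\hat{\mathcal C})$.

*The center.* Let $K=\{k:|(\hat G\hat u)_k|>\gamma\}$, which contains $j$. Let $M=M(K)$, with columns $M_k$. Define
$$W=\hat\beta_K+M^TU(\hat\beta),\qquad \hat\sigma_k^2=\tau(1-\tau)M_k^T\hat DM_k.$$
Set $\bar\beta_k=\hat\beta_k$ for $k\notin K$, and
$$\bar\beta_k=W_k-n_1^{-1/2}\hat\sigma_k\,\psi_t\big(n_1^{1/2}W_k/\hat\sigma_k\big),\qquad k\in K.$$
The prior is flat on the line $\{\bar\beta+h\hat u:h\in\mathbb R\}$.

Like the adaptive Lasso prior of Li and He (2024), this prior depends on the data. Updating along an estimated one-dimensional submodel is an idea from targeted learning (van der Laan and Rubin, 2006), and priors tailored to one coefficient appear in Yang (2019).

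### 4.3 Confidence intervals

Combine the prior with the working likelihood $\exp\{-\sum_i\rho_\tau(y_i-x_i^T\beta)\}$ of the main sample. Let $\check\beta$ and $\check\Sigma$ be the posterior mean and covariance matrix, both of which depend on $j$. We use the sandwich adjustment of Chernozhukov and Hong (2003) and Yang et al. (2016):
$$\check\Sigma_{adj}=n_1\tau(1-\tau)\check\Sigma\hat D\check\Sigma,\qquad I_j=\check\beta_j\pm z_{\alpha/2}\{\check\Sigma_{adj}(j,j)\}^{1/2}. \tag{4.4}$$
If any step is undefined, which happens with vanishing probability, set $I_j=\{0\}$.

**Theorem 2.** *Suppose (2.2) holds, $t\to\infty$ and $\kappa\log s\le t^2\le(\log n)/24$. The following hold uniformly over $\mathcal P_n(s,t)$ and $j$.*

1. *Active coefficients: if $j\in\mathcal S$, then*
$$n^{1/2}(\check\beta_j-\beta_j^0)=n^{-1/2}\sum_{i=1}^ne_j^TG_{\mathcal S}^{-1}x_i\phi_\tau(\epsilon_i)+o_{\mathrm{pr}^*}(1),\qquad n\check\Sigma_{adj}(j,j)=V_{\mathcal S}(j,j)+o_{\mathrm{pr}^*}(1).$$
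2. *Inactive coefficients: if $j\notin\mathcal S$, then $I_j=\{0\}$ with probability tending to one.*

*In particular, (4.4) gives oracle intervals.*

The sum in part 1 is the leading term of the oracle quantile regression estimator. Theorem 2 implies part 1 of Theorem 1. Indeed, Proposition 1 lets us take $\kappa\le1/2$, and replacing $t^2$ by $\min\{t^2,(\log n)/24\}$ then preserves the hypotheses and enlarges the class.

*Remark 2.* Suppose the weights $\zeta(x)=f_{\epsilon|X=x}(0)$ are known, and let $Q=\mathrm E^*\{\zeta(X)^2XX^T\}$. Applying Theorem 2 to $(\zeta(X)X,\zeta(X)Y)$ gives the optimally weighted variance $\tau(1-\tau)Q_{\mathcal S}^{-1}$ of Li and He (2024, Proposition 1). In this case $\sigma_k^2=\tau(1-\tau)Q^{-1}(k,k)$.

## 5. Lower bounds

The loss of efficiency does not fade as $\kappa$ approaches $\kappa^*$ from below.

**Theorem 3.** *Suppose (2.2) holds, $s\to\infty$, and $t^2\le\kappa\log s$ for a constant $\kappa<\kappa^*$. No interval $I_1$ satisfies both*
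$$\mathrm{pr}^*(\beta_1^0\in I_1)\ge1-\alpha-o(1),\qquad \mathrm{pr}^*\big[n^{1/2}|I_1|\le1.1\times2z_{\alpha/2}\{V_{\mathcal S}(1,1)\}^{1/2}\big]\to1,$$
*uniformly over the laws in $\mathcal P_n(s,t)$ with $1\in\mathcal S$.*

In the proof, the target covariate is weakly correlated with $s-1$ controls. A vanishing fraction of them are active, yet they mask a change in the target coefficient. The limiting problem is a separated version of mean-shift contamination (Carpentier et al., 2021; Kotekal and Gao, 2024). We find the unfavorable priors by duality, in the tradition of Lepski et al. (1999).

The next result follows from a standard change of measure. It explains why the usual sparse procedures stop at $(\log p)^{1/2}$.

**Proposition 2.** *Suppose (2.2) holds, $p\to\infty$, and $t^2\le(2-\eta)\log p$ for a constant $\eta\in(0,1)$.*

1. *No selector recovers $\mathcal S$ with probability tending to one uniformly over $\mathcal P_n(s,t)$.*
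2. *Let $\beta^\dagger$ be an estimator with $n^{1/2}(\beta^\dagger_j-\beta_j^0)=O_{\mathrm{pr}^*}(1)$ uniformly over $\mathcal P_n(s,t)$ and $j\in\mathcal S$. Along some sequence of laws in $\mathcal P_n(1,t)$, with probability tending to one, at least $p^{\eta/6}$ inactive coordinates have $|\beta_k^\dagger|\ge n^{-1/2}$.*

Thus a penalized estimator or posterior mean with squared error of order $|\mathcal S|\log p/n$ cannot have the oracle limit uniformly in this range.

## 6. Concluding remarks

Oracle inference and variable selection have different thresholds. For bounded $s$, inference needs only $n^{1/2}\min_{k\in\mathcal S}|\beta_k^0|\to\infty$, exactly as in fixed dimension.

The results have several limits. The coverage is marginal, and the threshold is a worst case over well-conditioned designs. We have not optimized the exponent in (2.2), which restricts $s$ more than the selection-based theory does. We do not have a closed form for $\kappa^*$. Finally, the construction in Section 4 is asymptotic, and we make no claim about its performance in small samples.

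---

# Supplementary Material

Section S1 collects preliminary results. Section S2 proves Theorem 2, Section S3 proves the lower bounds, and Section S4 proves Proposition 1. The auxiliary lemmas are proved in Section S5. Uniform statements are proved along arbitrary sequences of laws and targets. We often use $n^{1/2}=N^8$.

## S1 Some preliminary results

Assumptions 1 and 2, with Hölder's inequality, give
$$\big\|\mathrm E^*\{X\phi_\tau(\epsilon-X^T\delta)\}+G\delta\big\|\lesssim\|\delta\|^2,\qquad\delta\in\mathbb R^p. \tag{S1.1}$$

For a real function $\psi$, let $\|\psi\|_\mu^2=\mathrm E\,\psi(\mu+\xi)^2$. Its Gauss transform is $\Psi(z)=\int\psi(w)\varphi(w-z)\,dw$. The following facts are classical (Bargmann, 1961).

**Lemma 2.** *If $\|\psi\|_\mu<\infty$, then $\Psi$ is entire, $|\Psi(z)|\le\|\psi\|_\mu e^{|z-\mu|^2/2}$, and, with $z=x+iy$,*
$$\|\psi\|_\mu^2=\sum_{k\ge0}\frac{|\Psi^{(k)}(\mu)|^2}{k!}=\frac1\pi\int_{\mathbb C}|\Psi(\mu+z)|^2e^{-|z|^2}\,dx\,dy.$$

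*Proof.* Expand $\psi(\mu+\cdot)$ in Hermite polynomials. The $k$th polynomial has squared norm $k!$ and transform $z^k$. The pointwise bound is the Cauchy–Schwarz inequality. □

**Lemma 3.** *Let $(\xi_k)$ be jointly normal with standard marginals and correlation matrix $R$. Then $\mathrm{var}\{\sum_kg_k(\xi_k)\}\le\|R\|\sum_k\mathrm E\,g_k(\xi_k)^2$.*

*Proof.* The normalized Hermite polynomials of degree $i\ge1$ in the $\xi_k$ have covariance matrix $(R(k,l)^i)_{k,l}$. Its norm is at most $\|R\|$ by Schur's product theorem. Terms of different degrees are uncorrelated. □

We also use Yurinskii's coupling (Pollard, 2002, Chapter 10).

**Lemma 4.** *Let $T=\sum_i\zeta_i$ be a sum of independent centered vectors in $\mathbb R^d$. For $\delta>0$, put $B=d\delta^{-3}\sum_i\mathrm E\|\zeta_i\|^3$. On an extended probability space, there is a centered normal vector $T'$ with the same covariance matrix such that $\mathrm{pr}(\|T-T'\|>3\delta)\lesssim B(1+|\log B|/d)$.*

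## S2 Proof of Theorem 2

Let $\hat\delta=\hat\beta-\beta^0$. We need two lemmas, whose proofs are in Section S5.

**Lemma 5.** *There is an event $\mathcal E_n$, determined by the first two pilots and with probability tending to one, on which*
$$\|\hat\delta\|_1\lesssim Nn^{-1/2},\qquad\|\hat G-G\|_{\max}\ll\gamma^4,\qquad\|\hat D-D\|_{\max}\lesssim N^{3/4}n^{-1/2}.$$

**Lemma 6.** *On $\mathcal E_n$, uniformly over $K\subset\mathcal C$ with $|K|\lesssim\gamma^{-2}$, the final set $J$ and the output $M=M(K,\mathcal C)$ satisfy $|J|\lesssim\gamma^{-4}$, $\|\hat G_J-G_J\|=o(1)$ and $\|M\|\lesssim1$. Moreover,*
$$\max_{l\le p}\|e_l^T(\hat G-G)M\|\le\gamma/2,\qquad\max_{l\in\mathcal C}\|e_l^T(GM-E_K)\|\le2\gamma.$$

*Proof of Theorem 2.* We work on $\mathcal E_n$. For any $K$ as in Lemma 6 and $M=M(K)$, the two lemmas and (S1.1) give
$$n^{1/2}\big\|\hat\delta_K+M^T\mathrm E^*\{X\phi_\tau(\epsilon-X^T\hat\delta)\}\big\|\lesssim n^{1/2}\big(\gamma\|\hat\delta\|_1+\|\hat\delta\|^2\big)\lesssim N^{-1/8}, \tag{S2.2}$$
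where the expectation holds the pilots fixed. Steps I and II treat the screening and the direction. Step III treats the center, and Step IV the posterior moments.

**Step I: Marginal screening errors.**

Condition on the first two pilots. By (S2.2), the $k$th screening statistic has mean $\beta_k^0+o(n^{-1/2})$, and its variance is $O(t/n)$. Active coefficients exceed $2t^{3/4}n^{-1/2}$ in absolute value for large $n$. Chebyshev's inequality gives
$$\max_{k\notin\mathcal S}\mathrm{pr}^*(k\in\hat{\mathcal C})+\max_{k\in\mathcal S}\mathrm{pr}^*(k\notin\hat{\mathcal C})\lesssim t^{-1/2}. \tag{S2.3}$$
This proves part 2. From now on $j\in\mathcal S$, and we may assume $j\in\hat{\mathcal C}$.

**Step II: Consistency of the direction.**

Let $u=G_{\mathcal S}^{-1}e_j$, $r=Gu-e_j$ and $\hat r=G\hat u-e_j$. These vectors and $\hat u$ have bounded norms. The vectors $u$ and $r$ are nonrandom, $u$ vanishes off $\mathcal S$, and $r$ vanishes on $\mathcal S$. Hence (S2.3) implies
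$$\mathrm E^*\big(\|r_{\hat{\mathcal C}}\|^2+\|u_{\hat{\mathcal C}^c}\|^2\big)\lesssim t^{-1/2}.$$
Since $u^Tr=0$,
$$(\hat u-u)^TG(\hat u-u)=\hat u^T\hat r-\hat u^Tr-u^T\hat r.$$
By Lemma 6, the three terms satisfy
$$\hat u^T\hat r=\hat u^T(G-\hat G)\hat u=o(1),\qquad|\hat u^Tr|\lesssim\|r_{\hat{\mathcal C}}\|,\qquad|u^T\hat r|\lesssim\gamma s^{1/2}+\|u_{\hat{\mathcal C}^c}\|.$$
Therefore
$$\|\hat u-u\|=o_{\mathrm{pr}^*}(1),\qquad\|\hat r_{\mathcal S}\|\le\|\hat r-r\|=o_{\mathrm{pr}^*}(1). \tag{S2.4}$$

Now let $K$ and $M$ be those used to define the center. Lemma 6 gives $|(G\hat u)_k|\ge\gamma/2$ for $k\in K$. It follows that
$$|K|\lesssim\gamma^{-2}=N^{9/4},\qquad\max_{k\notin K}|\hat r_k|\le2\gamma. \tag{S2.5}$$

**Step III: The error from the center.**

Condition on all three pilots, and write
$$n_1^{1/2}(W-\beta_K^0)=n_1^{1/2}M^TU(\beta^0)+R_1+R_2,$$
where $R_1$ is the conditional mean of the left side. By (S2.2), $\|R_1\|\lesssim N^{-1/8}$. The term $R_2$ is a normalized sum of independent centered vectors, so
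$$\mathrm E^*\|R_2\|^2\le\sum_{k\in K}\mathrm E^*\big\{(M_k^TX)^2\,1(|\epsilon|\le|X^T\hat\delta|)\big\}\lesssim|K|\,\|\hat\delta\|\lesssim N^{-4}.$$

Apply Lemma 4 to $n_1^{1/2}M^TU(\beta^0)$ with $\delta=N^{-1/8}$. Here $B\lesssim|K|^{5/2}N^{3/8}n^{-1/2}\lesssim N^{-2}$. Write the resulting normal vector as $(\bar\sigma_k\xi_k)_{k\in K}$, with $\bar\sigma_k^2=\tau(1-\tau)M_k^TDM_k$.

By Lemma 6, $\bar\sigma_k^2=V_J(k,k)+o(1)$ uniformly in $k$. Thus $\bar\sigma_k$ is bounded away from zero, $\bar\sigma_k\le\sigma_k+o(1)$, and the correlation matrix of $(\xi_k)$ has bounded norm. Also,
$$\max_k|\hat\sigma_k-\bar\sigma_k|\lesssim|J|\,\|\hat D-D\|_{\max}\lesssim N^{-11/4}.$$
Hence $n_1^{1/2}(W-\beta_K^0)$ is within $O_{\mathrm{pr}^*}(N^{-1/8})$ of $(\hat\sigma_k\xi_k)_{k\in K}$ in Euclidean norm.

Put $\mu_k=n_1^{1/2}\beta_k^0/\hat\sigma_k$. It is zero for $k\notin\mathcal S$, and $|\mu_k|\ge\{1-o(1)\}t$ for $k\in\mathcal S$. The Lipschitz constant of $\psi_t$ is at most $e^{t^2/7}\le N^{1/10}$. Therefore
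$$n_1^{1/2}(\bar\beta_k-\beta_k^0)=\hat\sigma_k\{\xi_k-\psi_t(\mu_k+\xi_k)\}+R_{3,k}\quad(k\in K),\qquad\|R_3\|=O_{\mathrm{pr}^*}(N^{-1/40}). \tag{S2.6}$$

Consider $\sum_{k\in K}\hat r_k\hat\sigma_k\{\xi_k-\psi_t(\mu_k+\xi_k)\}$. Its inactive terms have mean zero because $\psi_t$ is odd. By Lemma 1, the absolute value of its conditional mean is at most a constant times
$$s^{1/2}e^{-t^2/(2\kappa)}\|\hat r_{\mathcal S}\|\le\|\hat r_{\mathcal S}\|.$$
By Lemmas 1 and 3, its conditional variance is $O(\|\hat r_{\mathcal S}\|^2)+o(1)$. So the sum is $o_{\mathrm{pr}^*}(1)$, by (S2.4).

Outside $K$, (S2.5) gives $n^{1/2}|\hat r_{K^c}^T\hat\delta_{K^c}|\lesssim\gamma N\to0$. Since $G\hat u=e_j+\hat r$, we conclude that
$$n_1^{1/2}\hat u^TG(\bar\beta-\beta^0)=B_n+o_{\mathrm{pr}^*}(1),\qquad B_n:=n_1^{1/2}(\bar\beta_j-\beta_j^0). \tag{S2.7}$$
Equation (S2.6) also gives $B_n=O_{\mathrm{pr}^*}(1)$ and $\|\bar\beta-\hat\beta\|=O_{\mathrm{pr}^*}(N^{9/8}n^{-1/2})$.

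**Step IV: The posterior moments.**

Still conditioning on the pilots, let
$$\mathcal B=\{\hat\beta+v+h\hat u:\ v_{K^c}=0,\ \|v\|+|h|\le N^2n^{-1/2}\}.$$
The functions $\hat u^TX\{\phi_\tau(Y-X^T\beta)-\phi_\tau(\epsilon)\}$, $\beta\in\mathcal B$, form a VC-subgraph class of index $O(|K|)$. An envelope is
$$H=|\hat u^TX|\,1\big\{|\epsilon|\le|X^T\hat\delta|+N^2n^{-1/2}(\|X_K\|+|\hat u^TX|)\big\},$$
and $\mathrm E^*H^2\lesssim|K|^{1/2}N^2n^{-1/2}$. The expected supremum of the empirical process over this class is $O\{(|K|\,\mathrm E^*H^2)^{1/2}\}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By (S2.5), this is $o(1)$.

Together with (S1.1) and (S2.4), we obtain, uniformly on $\mathcal B$,
$$n_1^{1/2}\hat u^TU(\beta)=T_n-n_1^{1/2}\hat u^TG(\beta-\beta^0)+o_{\mathrm{pr}^*}(1),\qquad T_n:=n_1^{1/2}u^TU(\beta^0).$$

Parametrize the line by $\beta=\bar\beta+n_1^{-1/2}h\hat u$. The left side above is then the derivative in $h$ of the log posterior density, almost everywhere. Since $u^TGu=u_j$, (S2.7) shows that this derivative equals
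$$T_n-B_n-u_jh+o_{\mathrm{pr}^*}(1),$$
uniformly for bounded $h$. Here $T_n-B_n=O_{\mathrm{pr}^*}(1)$, and $u_j$ is bounded away from zero and infinity.

The log density is concave, so this local expansion also bounds its tails exponentially. By dominated convergence along subsequences, the posterior mean and variance of $h$ are $(T_n-B_n)/u_j+o_{\mathrm{pr}^*}(1)$ and $1/u_j+o_{\mathrm{pr}^*}(1)$. Consequently,
$$n_1^{1/2}(\check\beta_j-\beta_j^0)=B_n+\hat u_j\,\mathrm E(h\mid\mathbb D_n)=T_n+o_{\mathrm{pr}^*}(1),$$
$$n_1\check\Sigma_{adj}(j,j)=\tau(1-\tau)\{\hat u_j\,\mathrm{var}(h\mid\mathbb D_n)\}^2\,\hat u^T\hat D\hat u=V_{\mathcal S}(j,j)+o_{\mathrm{pr}^*}(1).$$
Since $n_1/n\to1$, $T_n$ differs from the full-sample sum in the theorem by $o_{\mathrm{pr}^*}(1)$. Lyapunov's central limit theorem gives the coverage. □

## S3 Proof of the lower bounds

### S3.1 A nearly least favorable family

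Let $f_0$ be the unit-variance normal density whose $\tau$th quantile is zero, and put $\sigma_0=\{\tau(1-\tau)\}^{1/2}/f_0(0)$. Let $g$ be smooth and bounded, with bounded derivative, $\int gf_0=0$ and $\int g^2f_0=1$. Define
$$\Gamma(v)=-\int_{-\infty}^vgf_0,\qquad\sigma_g=\frac{\Gamma(0)}{f_0(0)},\qquad a(v)=\frac{\int_0^vf_0}{\Gamma(v)}.$$
We have $\Gamma(0)=\int g\phi_\tau f_0$. By taking $g$ close to $\phi_\tau/\{\tau(1-\tau)\}^{1/2}$ in $L^2(f_0)$, we can make $\sigma_g$ arbitrarily close to $\sigma_0$. The function $a$ is smooth near zero, with $a(0)=0$ and $a'(0)=1/\sigma_g$. For small $v$, the density $f_0\{1+a(v)g\}$ has $\tau$th quantile $v$.

Let $Z\in\mathbb R^p$ have independent uniform $\pm1$ entries. Let $P_\theta$ be the law of $n$ independent copies of $(Z,Y')$, where $Y'$ has conditional density
$$f_0(y)\{1+a(\sigma_gn^{-1/2}Z^T\theta)g(y)\}.$$

**Lemma 7.** *Fix a set of $d\le N$ coordinates, and let $\Theta$ consist of the vectors supported on it with $\|\theta\|\le N$. Under $P_{\theta^0}$, the data can be coupled with $W\sim\mathrm N(\theta^0,I_d)$ so that, uniformly in $\theta^0\in\Theta$,*
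$$\sup_{\theta\in\Theta}\Big|\log\frac{dP_\theta}{dP_0}-\theta^TW+\frac{\|\theta\|^2}2\Big|\to0\quad\text{in probability}.$$

**Lemma 8.** *Let $0<\kappa<\kappa^*$, $t^2=\kappa\log m$ and $A=\{\mu:t\le|\mu|\le\log m\}$. For large $m$, there are a probability measure $\nu$ on $\{0\}\cup A$ and a function $q$ with*
$$\nu(A)\le2/t,\qquad\int q\,d\nu=0,\qquad|q|\le m^{1/2}/t.$$
*Moreover, if $\mu\sim\nu$ is independent of $\xi$ and $W=\mu+\xi$, then $\dot\ell(W)=\mathrm E\{\xi+q(\mu)\mid W\}$ satisfies $\mathrm E\,\dot\ell(W)^2\le1/2$.*

Both lemmas are proved in Section S5.

### S3.2 Theorem 3 and part 2 of Theorem 1

*Proof of Theorem 3.* Choose $\kappa'\in(\kappa,\kappa^*)$, and choose $g$ with $\sigma_g\ge0.99\sigma_0$ and $\sigma_g^2\kappa'>\sigma_0^2\kappa$. Put $m=s-1$ and $t'=(\kappa'\log m)^{1/2}$. Take $\nu$ and $q$ from Lemma 8 at level $t'$.

**Step I: The submodel.**

Let $X_1=Z_1+m^{-1/2}\sum_{k=2}^sZ_k$, $X_k=Z_k$ for $k\ge2$, and $Y=X_1+Y'$. Given $\vartheta,\mu_2,\dots,\mu_s$, put $\theta_1=\vartheta$ and $\theta_k=\mu_k+m^{-1/2}\vartheta$ for $2\le k\le s$. The other entries of $\theta$ are zero. Under $P_\theta$, Model (2.1) holds with
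$$\beta^0=e_1+\sigma_gn^{-1/2}(\vartheta,\mu_2,\dots,\mu_s,0,\dots,0)^T.$$

Fix $\vartheta$ and let the $\mu_k$ lie in the support of $\nu$. For large $n$, we have $\|\theta\|\le N$, and Assumptions 1 and 2 hold. Also, $f_{\epsilon|X}(0)=f_0(0)+o(1)$ uniformly, so $\|V_J-\sigma_0^2D_J^{-1}\|\to0$ uniformly in $J$.

Since $D^{-1}(k,k)\le1+1/m$, we have $\sigma_k\le\sigma_0+o(1)$ for all $k$. By the choice of $g$, these laws belong to $\mathcal P_n(s,t)$. Their oracle variance is
$$V_{\mathcal S}(1,1)=\frac{\sigma_0^2}{2-(|\mathcal S|-1)/m}+o(1). \tag{S3.8}$$

Let $\mathbb P_\vartheta$ be the mixture of the $P_\theta$ in which the $\mu_k$ are independent with law $(1+m^{-1/2}\vartheta q)\,d\nu$. This is a probability measure once $t'\ge|\vartheta|$. Under it, $|\mathcal S|/m\to0$ in probability, so $V_{\mathcal S}(1,1)\to\sigma_0^2/2$ in probability.

**Step II: Local asymptotic normality of the mixtures.**

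Under $\mathbb P_0$, apply Lemma 7 conditionally on the true parameter. The approximation is uniform in $\theta$, so it can be integrated against both priors. With $\delta=m^{-1/2}\vartheta$, this gives
$$\log\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\vartheta W_1-\frac{\vartheta^2}2+\sum_{k=2}^s\log\{1+\Delta(W_k)\}+o_{\mathbb P_0}(1).$$
Here the $W_k$ are independent, $W_1$ is standard normal, the others are distributed as $W$ in Lemma 8, and
$$1+\Delta(W)=\mathrm E\big[\{1+\delta q(\mu)\}e^{\delta\xi-\delta^2/2}\mid W\big].$$

Both $\Delta$ and $\dot\ell$ have mean zero. Since $|\delta q|\le|\vartheta|/t'$, Jensen's inequality gives
$$\mathrm E(\Delta-\delta\dot\ell)^2\lesssim\delta^4+\delta^2/t'^2=o(1/m).$$
The variable $\dot\ell$ is the sum of $\mathrm E(\xi\mid W)$, whose fourth moment is at most 3, and a term bounded by $m^{1/2}/t'$. Hence the array $m^{-1/2}\dot\ell(W_k)$ satisfies Lindeberg's condition.

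Pass to a subsequence on which $1+\mathrm E\,\dot\ell^2\to\mathcal I\le3/2$. A second-order expansion of the logarithm yields
$$\log\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\vartheta\Big\{W_1+m^{-1/2}\sum_{k=2}^s\dot\ell(W_k)\Big\}-\frac{\vartheta^2\mathcal I}2+o_{\mathbb P_0}(1).$$
The term in braces converges in distribution to $\mathrm N(0,\mathcal I)$.

**Step III: The contradiction.**

By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), every estimator $\hat\vartheta$ and every $c>0$ satisfy
$$\sup_\vartheta\limsup_n\mathbb P_\vartheta(|\hat\vartheta-\vartheta|>c)\ge\mathrm{pr}(|\xi|>c\,\mathcal I^{1/2}).$$
Suppose $I_1$ has both properties in the theorem. Write its midpoint as $1+\sigma_gn^{-1/2}\hat\vartheta$, and take $c=0.8z_{\alpha/2}$. Since $1.1/(0.99\sqrt2)<0.8$, Step I shows that the left side is at most $\alpha$. Since $0.8(3/2)^{1/2}<1$, the right side exceeds $\alpha$. □

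*Proof of Theorem 1, part 2.* By passing to subsequences and using Theorem 3, we may suppose that $t$ is bounded. Use the design of Step I with $m=1$ and $\vartheta=0$. Compare $\mu_2=0$ with a large constant value of $\mu_2$. Both laws belong to $\mathcal P_n(s,t)$, and they are mutually contiguous by Lemma 7. By (S3.8), their oracle variances tend to $\sigma_0^2/2$ and $\sigma_0^2$. The statistic $n^{1/2}|I_1|$ cannot converge to different constants under contiguous laws. □

### S3.3 Proposition 2

*Proof.* Take $X=Z$, $Y=Y'$ and $t'^2=(2-\eta/2)\log p$. If $\sigma_g$ is close enough to $\sigma_0$, each parameter $\theta=t'e_k$ gives a law in $\mathcal P_n(1,t)$. By Lemma 7, under $P_{t'e_k}$ the likelihood ratio $dP_{t'e_k}/dP_0$ is at most $p^{1-\eta/5}$ with probability $1-o(1)$, uniformly in $k$. Any data-dependent set $\hat{\mathcal S}$ therefore satisfies
$$\frac1p\sum_{k=1}^pP_{t'e_k}\big(k\in\hat{\mathcal S},\ |\hat{\mathcal S}|\le2p^{\eta/6}\big)\le o(1)+2p^{\eta/6-\eta/5}\to0.$$
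This proves part 1. For part 2, take $\hat{\mathcal S}=\{k:|\beta^\dagger_k|\ge n^{-1/2}\}$. Since $t'\to\infty$, we have $P_{t'e_k}(k\in\hat{\mathcal S})\to1$ uniformly in $k$. Hence, for some sequence $k=k_n$, $|\hat{\mathcal S}|>2p^{\eta/6}$ with probability tending to one. □

## S4 Proof of Proposition 1

### S4.1 The lower bound

Let $(b,F)$ be admissible, with $\Lambda=\Lambda(b,F)$. On the half-plane $\mathrm{Re}\,\zeta>0$, define $z(\zeta)=\zeta\arctan(1/\zeta)$. This function is analytic and has bounded imaginary part. Its boundary values are
$$z(iq)=q\,\mathrm{artanh}(1/q)\ge1\quad(|q|>1),\qquad z(iq)=q\,\mathrm{artanh}\,q+i\pi q/2\quad(|q|<1).$$
Thus $h(\zeta)=\log|F(bz(\zeta))|$ is subharmonic and bounded above. On the boundary, $h(iq)\le\bar h(q)$, where $\bar h$ is even, $\bar h(q)=-\Lambda$ for $q>1$, and
$$\bar h(q)=\frac{b^2q^2}2\Big\{\frac{\pi^2}4+w(q)^2\Big\},\qquad w(q)=\min(\mathrm{artanh}\,q,\ 1/q-\mathrm{artanh}\,q)_+,\qquad0<q<1.$$

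For real $x>0$, the Poisson inequality gives
$$\frac{h(x)}x\le\frac1\pi\int_{\mathbb R}\frac{\bar h(q)}{x^2+q^2}\,dq.$$
Since $F$ is even and $F(0)=1$, we have $h(x)=O(x^2)$. Letting $x\downarrow0$ shows $\int\bar h(q)q^{-2}dq\ge0$, that is,
$$\frac{2\Lambda}{b^2}\le\frac{\pi^2}4+\int_0^1w(q)^2dq.$$
The ratio $(\mathrm{artanh}\,q)/q$ is increasing, and it lies in $(1.19,1.2)$ at $q=0.65$. Hence
$$\int_0^1w^2\le\int_0^{0.65}(1.2q)^2dq+\int_{0.65}^1(1/q-1.19q)_+^2dq<0.132+0.048.$$
Therefore $1/\kappa^*\le\pi^2/4+0.18<8/3$. □

### S4.2 The upper bound

We use a multiplier construction of the kind introduced by Beurling and Malliavin (1962).

**Step I: A function of exponential type.**

Let $b$ be large and $\Omega=\pi b/2$. On $(0,\infty)$, let $\omega$ be the measure with density
$$\omega'(v)=\frac v{\pi^2}\log\left|\frac{\Omega+v}{\Omega-v}\right|.$$
Direct integration shows that $\pi\omega'-b$, extended evenly, is the Hilbert transform of $v1(|v|<\Omega)$. The square of the Hilbert transform is minus the identity, and $\int_0^\infty\log|1-x^2/v^2|\,dv=0$. Differentiating in $x$ therefore verifies that
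$$\mathcal U(x):=\int_0^\infty\log|1-x^2/v^2|\,d\omega(v)=-\min(x^2,\Omega^2)/2.$$

Define $\lambda_k$ by $\omega((0,\lambda_k])=k$, with $\lambda_0=0$, and let $B(x)=\prod_{k\ge1}(1-x^2/\lambda_k^2)$. Since $\lambda_k/k\to\pi/b$, $B$ is entire of exponential type at most $b$.

As $b\to\infty$, $\lambda_1$ has order $b^{1/3}$. Moreover,
$$\int_{\lambda_1}^\infty v^{-2}d\omega\le\sum_k\lambda_k^{-2}\le\int_0^\infty v^{-2}d\omega=\frac12,$$
and the left side tends to $1/2$. Thus $B(x)\to e^{-x^2/2}$ for every $x$.

Next, fix $x>0$, and let $I$ be the interval $[\lambda_k,\lambda_{k+1})$ that contains it. The function $v\mapsto\log|1-x^2/v^2|$ decreases on $(0,x)$ and increases on $(x,\infty)$. Compare its value at each zero with its integral over the adjacent interval farther from $x$. This gives
$$\log|B(x)|-\mathcal U(x)\le-\int_I\log|1-x^2/v^2|\,d\omega\le\log(1+x)+\int_I\log^+\frac1{|v-x|}\,d\omega.$$
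Since $\omega(I)=1$, Jensen's inequality bounds the last integral by
$$4\log\Big(1+\int_{|v-x|<1}|v-x|^{-1/4}d\omega\Big).$$
We have $\omega'(v)\lesssim v^{3/2}|\Omega-v|^{-1/2}$, so the inner integral is $O\{(1+x)^{3/2}\}$. Hence, uniformly in $b$,
$$|B(x)|\lesssim(1+|x|)^7e^{-\min(x^2,\Omega^2)/2}. \tag{S4.9}$$

**Step II: An admissible pair.**

Let $B_1(v)=B(v)\{\sin(v/b)/(v/b)\}^9$, and define
$$F(z)=\int_{-\Omega}^\Omega B_1(v)e^{ivz}dv\Big/\int_{-\Omega}^\Omega B_1(v)\,dv.$$
Fix $\varepsilon\in(0,1)$. By (S4.9) and dominated convergence, as $b\to\infty$,
$$\int\big|B_1(v)1(|v|\le\Omega)-e^{-v^2/2}\big|\,e^{(1-\varepsilon)v^2/2}dv\to0.$$
With $z=x+iy$, it follows that $|F(z)-e^{-z^2/2}|\le o(1)e^{y^2/\{2(1-\varepsilon)\}}$ uniformly in $z$. The difference is even and vanishes at zero, so Schwarz's lemma supplies an extra factor $\min(1,|z|^2)$. For large $b$,
$$|F(z)|\le e^{y^2/\{2(1-\varepsilon)\}}\big\{e^{-\varepsilon|z|^2/2}+o(1)\min(1,|z|^2)\big\}\le e^{y^2/\{2(1-\varepsilon)\}}.$$

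The function $B_1$ is integrable and has exponential type less than $b+1$. By the Paley–Wiener theorem, its Fourier transform vanishes for real $|x|\ge b+1$. For such $x$, (S4.9) gives
$$|F(x)|\lesssim\int_{|v|>\Omega}|B_1|\lesssim b^8e^{-\Omega^2/2}.$$
Hence $z\mapsto F(z\sqrt{1-\varepsilon})$ is admissible with parameter $(b+1)/\sqrt{1-\varepsilon}$. Letting $b\to\infty$ and then $\varepsilon\to0$ gives $\kappa^*\le4/\pi^2$. □

## S5 Proof of the auxiliary lemmas

### S5.1 Lemmas 1 and 8

These two lemmas connect the extremal problem (3.3) to the two sides of the threshold.

*Proof of Lemma 1.* Choose an admissible $(b,F)$ with $\kappa_1:=b^2/\{2\Lambda(b,F)\}<\kappa$. Choose $\varepsilon>0$ with $(1-2\varepsilon)(1-\varepsilon)^2>\kappa_1/\kappa$. Let $k$ be the largest integer for which $b_k=b\{k/(1-2\varepsilon)\}^{1/2}$ is at most $(1-\varepsilon)t$. Define
$$H_t(z)=e^{-\varepsilon z^2/2}F(bz/b_k)^k.$$
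Write $z=x+iy$. Since $y^2\le d_{b_k}(z)^2$, admissibility gives
$$|H_t(z)|\le\exp\{-\varepsilon x^2/2+(1-\varepsilon)d_{b_k}(z)^2/2\}, \tag{S5.10}$$
$$|H_t(x)|\le\exp\{-\varepsilon x^2/2-(1-2\varepsilon)b_k^2/(2\kappa_1)\},\qquad|x|\ge b_k. \tag{S5.11}$$
Expanding $F$ at zero shows that $H_t(z)\to e^{-az^2}$ as $t\to\infty$, for some real $a$. By (S5.10), $|a|<1/2$.

Fix an odd real polynomial $\chi$. Put $\Psi=\chi H_t$ and $\psi(w)=\mathrm E\,\Psi(w+i\xi)$. Since $d_{b_k}(z)^2\le y^2+t^2/4$, (S5.10) shows that $\psi$ is well defined and bounded. It is real, smooth and odd. Its Gauss transform is $\Psi$, by the mean value property and the rotational symmetry of the planar normal law. We now check the four properties.

First, Gaussian integration by parts gives $\psi'(w)=-i\,\mathrm E\{\xi\Psi(w+i\xi)\}$. Thus $\sup|\psi'|\le C_\chi e^{t^2/8}\le e^{t^2/7}$ for large $t$.

Second, $b_k/t\to1-\varepsilon$. By (S5.11) and the choice of $\varepsilon$, we have $|\Psi(\mu)|\le e^{-t^2/(2\kappa)}$ for $|\mu|\ge b_k$ and large $t$.

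Third, $d_{b_k}(\mu+z)\le|z|$ when $|\mu|\ge b_k$. By Lemma 2 and (S5.10), uniformly in such $\mu$,
$$\|\psi\|_\mu^2\le\frac1\pi\int|\chi(\mu+z)|^2e^{-\varepsilon(\mu+x)^2-\varepsilon|z|^2}dx\,dy\to0.$$

Fourth, Lemma 2 and dominated convergence give
$$\mathrm E\{\psi(\xi)-\xi\}^2\to\frac1\pi\int|\chi(z)e^{-az^2}-z|^2e^{-|z|^2}dx\,dy.$$
This limit can be made arbitrarily small. To see this, put $c=a/(1-2a)>-1/4$. By completeness of the Hermite polynomials, odd polynomials times $e^{-cw^2}$ are dense among the odd functions in $L^2(\varphi)$. Their Gauss transforms are odd polynomials times $e^{-az^2}$. Approximating the function $w$ and using Lemma 2 gives a suitable $\chi$.

A diagonal choice, in which $\chi$ changes slowly enough with $t$, completes the proof. □

*Proof of Lemma 8.* Let $\psi$ range over bounded odd measurable functions. Let $\nu_1$ range over even probability measures on $A$, and $\nu_2$ over odd signed measures on $A$ of total variation at most one. Define
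$$\mathcal J(\psi;\nu_1,\nu_2)=2\Psi'(0)-\|\psi\|_0^2-\frac1t\int\|\psi\|_\mu^2\,d\nu_1+\frac{2m^{1/2}}{t^2}\int\Psi\,d\nu_2.$$

**Step I: The value of the game.**

We claim that $\sup_\psi\min_{\nu_1,\nu_2}\mathcal J\le0.45$ for large $m$. Suppose not. Then, along a sequence $m\to\infty$, some $\psi$ with $a=\Psi'(0)=\mathrm E\{\xi\psi(\xi)\}$ satisfies
$$2a-\|\psi\|_0^2-\frac1t\max_A\|\psi\|_\mu^2-\frac{2m^{1/2}}{t^2}\max_A|\Psi|>0.45.$$
Since $2a-\|\psi\|_0^2\le a^2/\|\psi\|_0^2\le1$, it follows that
$$a>0.2,\qquad\|\psi\|_0\le2,\qquad\|\psi\|_0^2\le\frac{a^2}{0.45},\qquad\max_A\|\psi\|_\mu^2\le t,\qquad\max_A|\Psi|\le\frac{t^2}{m^{1/2}}.$$

Replace $\psi(w)$ by $\psi(w)1(|w|\le\log m)$. By the Cauchy–Schwarz inequality, this changes $a$ by $o(1)$. For $t\le|\mu|\le(\log m)/2$, it changes $\Psi(\mu)$ by at most $(2t)^{1/2}e^{-(\log m)^2/16}$. Also, $\varphi(w-\mu)\le\varphi(w-\log m)$ when $w\le\log m\le\mu$. For large $m$, the truncated function therefore satisfies
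$$\|\psi\|_0^2\le\tfrac52a^2,\qquad\sup_{|\mu|\ge t}\|\psi\|_\mu^2\le t,\qquad\sup_{t\le|\mu|\le(\log m)/2}|\Psi(\mu)|\le2t^2m^{-1/2}. \tag{S5.12}$$

Let $F_1(z)=\Psi(z)/(az)$. This is even and entire, with $F_1(0)=1$. By Lemma 2, $\sum_{k\ge3}|\Psi^{(k)}(0)|^2/k!\le3a^2/2$. The Cauchy–Schwarz inequality gives
$$|F_1(z)-1|^2\le\frac32\sum_{k\ge2}\frac{|z|^{2k}}{(k+1)!}\le\frac12\sum_{k\ge2}\frac{|z|^{2k}}{k!}\le\big(e^{|z|^2/2}-1\big)^2.$$
Thus $|F_1(z)|\le e^{d_t(z)^2/2}$ whenever $d_t(z)=|z|$.

Otherwise, $d_t(z)=|z-\mu|$ for some real $|\mu|\ge t$, and then $|z|\ge t/2$. Lemma 2 and (S5.12) give $|F_1(z)|\le2a^{-1}t^{-1/2}e^{d_t(z)^2/2}$. So $|F_1|\le e^{d_t^2/2}$ everywhere, for large $m$.

Fix $\varepsilon>0$ with $(1+\varepsilon)\kappa<\kappa^*$, and let $F_2(z)=e^{-\varepsilon z^2/2}F_1(z)$. Then $|F_2|\le e^{(1+\varepsilon)d_t^2/2}$. Moreover, $\sup_{|x|\ge t}|F_2(x)|\le m^{-1/2+o(1)}$, by (S5.12) for $|x|\le(\log m)/2$ and by the Gaussian factor beyond that point.

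Hence $F(z)=F_2(z/\sqrt{1+\varepsilon})$ is admissible with $b=t\sqrt{1+\varepsilon}$. It satisfies $b^2/\{2\Lambda(b,F)\}\le(1+\varepsilon)\kappa+o(1)$. This contradicts (3.3) and proves the claim.

**Step II: The unfavorable prior.**

The functional $\mathcal J$ is concave and sup-norm continuous in $\psi$. It is affine and weak-* continuous on the compact convex set of pairs $(\nu_1,\nu_2)$. By the minimax theorem of Sion (1958), some pair satisfies $\sup_\psi\mathcal J\le0.45$. Define $\nu$ and $q$ by
$$\nu=c\,(\delta_0+t^{-1}\nu_1+t^{-1}|\nu_2|),\qquad q\,d\nu=c\,m^{1/2}t^{-2}\,d\nu_2,$$
where $\delta_0$ is the point mass at zero and $c\le1$ normalizes $\nu$. The first three assertions of the lemma are immediate.

Let $\dot\ell_0(W)=\mathrm E\{\xi1(\mu=0)+q(\mu)\mid W\}$, which is an odd function of $W$. Every bounded odd $\psi$ satisfies
$$2\,\mathrm E\{\psi(W)\dot\ell_0(W)\}-\mathrm E\,\psi(W)^2\le c\,\mathcal J(\psi;\nu_1,\nu_2)\le0.45.$$
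Taking truncations of $\dot\ell_0$ as $\psi$ gives $\mathrm E\,\dot\ell_0^2\le0.45$. Finally, $\mathrm E(\dot\ell-\dot\ell_0)^2\le\nu(A)\to0$, so $\mathrm E\,\dot\ell^2\le1/2$ for large $m$. □

### S5.2 Lemmas 5, 6 and 7

*Proof of Lemma 5.* Let $\lambda=Ln^{-1/2}$ and $R=C_1s\lambda$, where $C_1$ is a large constant. Since $t\le L^{1/2}$, we have $(L/n_0)^{1/2}\lesssim L^{3/4}n^{-1/2}\ll\lambda$.

Consider the loss increment $\rho_\tau(\epsilon-X^T\delta)-\rho_\tau(\epsilon)$ on $\|\delta\|_1\le R$. By symmetrization and contraction, the largest deviation of its sample mean from its expectation has mean $O\{R(L/n_0)^{1/2}\}$. The deviation is thus at most $\lambda R/4$ with probability tending to one. Since $R\to0$, (S1.1) shows that the expected increment is at least $c\|\delta\|^2$.

On $\|\delta\|_1=R$, the penalized objective at $\beta^0+\delta$ therefore exceeds its value at $\beta^0$ by at least
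$$c\|\delta\|^2-\lambda R/4+\lambda(R-2s^{1/2}\|\delta\|)\ge3\lambda R/4-s\lambda^2/c>0.$$
By convexity, $\|\hat\delta\|_1\le R\lesssim Nn^{-1/2}$.

Given the first pilot, each entry of $\hat G$ has bias $O(n^{-1/3}+\|\hat\delta\|)=O(n^{-1/3})$. Its summands have $k$th absolute moments at most $k!\,C^kn^{(k-1)/3}$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\|\hat G-G\|_{\max}\lesssim L^{3/4}n^{-1/3}\le N^{-55/12}\ll\gamma^4.$$
The same argument gives $\|\hat D-D\|_{\max}\lesssim L^{3/4}n^{-1/2}$. □

*Proof of Lemma 6.* As long as $|J|\lesssim\gamma^{-4}$, we have $\|\hat G_J-G_J\|\le|J|\,\|\hat G-G\|_{\max}=o(1)$. The eigenvalues of $\hat G_J$ then lie between fixed positive constants.

By block inversion, adding $l$ to $J$ increases $\mathrm{tr}(E_K^T\hat G_J^{-1}E_K)$ by
$$\frac{\|e_l^T\hat G\hat G_J^{-1}E_K\|^2}{e_l^T(\hat G-\hat G\hat G_J^{-1}\hat G)e_l}\gtrsim\gamma^2.$$
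This trace is $O(|K|)$. The routine therefore stops after $O(|K|\gamma^{-2})=O(\gamma^{-4})$ steps, and $\|M\|\lesssim1$.

Next, $\|e_l^T(\hat G-G)M\|\le|J|^{1/2}\|\hat G-G\|_{\max}\|M\|\ll\gamma$. Finally, $e_l^T(\hat GM-E_K)$ vanishes for $l\in J$, and by the stopping rule its norm is at most $\gamma$ for $l\in\mathcal C\setminus J$. □

*Proof of Lemma 7.* Restrict $Z$ to the $d$ chosen coordinates, so that $|Z^T\theta|\le N^{3/2}$ on $\Theta$. Write $g_i=g(Y_i')$. Taylor expansions of $a$ and the logarithm give, uniformly on $\Theta$,
$$\log\frac{dP_\theta}{dP_0}=\theta^TT+\theta^TH\theta+O(N^{9/2}n^{-1/2}),$$
where, for a constant $c$,
$$T=n^{-1/2}\sum_ig_iZ_i,\qquad H=n^{-1}\sum_i(cg_i-g_i^2/2)Z_iZ_i^T.$$

Under $P_{\theta^0}$,
$$\mathrm E(g_i\mid Z_i)=n^{-1/2}Z_i^T\theta^0+O(N^3/n),\qquad\mathrm E(g_i^2\mid Z_i)=1+O(N^{3/2}n^{-1/2}).$$
Each entry of $H$ has variance $O(1/n)$. Hence $\|H+I_d/2\|$ is $O(N^{3/2}n^{-1/2})$ in probability. Replacing $H$ by $-I_d/2$ thus changes the expansion negligibly on $\Theta$.

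The mean of $T$ is within $O(N^3n^{-1/2})$ of $\theta^0$, and its covariance matrix is within $O(N^{3/2}n^{-1/2})$ of $I_d$. Apply Lemma 4 with $\delta=N^{-3/2}$, for which $B\lesssim d^{5/2}N^{9/2}n^{-1/2}\le N^{-1}$. After correcting the mean and covariance of the normal vector, we obtain $W\sim\mathrm N(\theta^0,I_d)$ with $\|T-W\|=O(N^{-3/2})$ in probability. Since $\|\theta\|\le N$, the result follows. □
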